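# Chains of Pareto Equilibria and Ljusternik-Schnirelman Category

Claude

*Autonomous unpublished manuscript*

Pareto equilibria usually come in continua, so a lower bound on their number says little. We estimate instead how many of them are totally ordered by their values. Let $X$ be a complete connected metric ANR, and let $\mathbb R^m$, $m\ge2$, be ordered by a cone with nonempty interior. We prove that a continuous map $f:X\to\mathbb R^m$ which is bounded below and satisfies the Palais-Smale condition has at least $\operatorname{cat}X/(m-1)$ critical points with pairwise comparable values. If $X$ is simply connected, the divisor improves to $\lfloor m/2\rfloor$. For the standard cone, the first divisor is optimal when $m=2$ or $m$ is odd, and the second for every $m$. A weaker estimate holds in Banach spaces, with no interiority assumption on the cone.

*Keywords:* Vector optimization, Pareto equilibria, weak slope, Ljusternik-Schnirelman category

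*2020 Mathematics Subject Classification:* 58E05, 58E17, 55M30

## 1. Introduction

The theorem of Ljusternik and Schnirelman turns topology into a count: a smooth real function on a closed manifold $X$ has at least $\operatorname{cat}X$ critical points. When several functions are optimized together, as in Economics, critical points give way to Pareto equilibria, the states from which the objectives cannot all be improved to first order. Smale [15] began their global study, Wan [17] developed a Morse theory for two functions, and Malivert [7] brought in Ljusternik-Schnirelman methods. Degiovanni, Lucchetti and Ribarska [3] then built a min-max theory for continuous maps from a metric space to an ordered Banach space (see also [6]).

In the vector case, however, the count loses most of its force. With $m$ objectives the equilibria typically fill a set of dimension $m-1$, even on a contractible space. The meaningful question is how many *ranked* equilibria the topology forces, each at least as good as the next in every objective. For one function the ranking is automatic. For several, a theorem such as [3, Theorem 5.6] places equilibria at different levels of a chosen family of sets, and points at different levels need not be comparable. The Morse inequalities of Budney and Kaczynski [1] do follow increasing paths in $\mathbb R^2$, but they also count crossings at points which are not values of equilibria.

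This paper addresses that question. Call a set of equilibria a *chain* if their values are pairwise comparable; equal values are allowed, as in the scalar theorem. Suppose that $X$ is a complete connected metric ANR, that the order cone of $\mathbb R^m$, $m\ge2$, has nonempty interior, and that $f:X\to\mathbb R^m$ is continuous, bounded below and satisfies the Palais-Smale condition. We prove that the supremum $\ell$ of the lengths of chains satisfies
$$\ell\ \ge\ \frac{\operatorname{cat}X}{m-1},\qquad\text{and}\qquad \ell\ \ge\ \frac{\operatorname{cat}X}{\lfloor m/2\rfloor}\quad\text{if $X$ is simply connected.}$$
Thus, for two objectives, the whole Ljusternik-Schnirelman number is found in a single chain. For instance, if $u,v$ are any two $C^1$ functions on a closed connected manifold $X$, there are $\operatorname{cat}X$ distinct points at each of which a convex combination of $du$ and $dv$ vanishes, and along which both $u$ and $v$ are nondecreasing. We know of no earlier result of this kind, even for smooth maps.

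With more objectives the loss is real. For the standard cone, the first inequality is optimal when $m=2$ or $m$ is odd, and the second for all $m$. On $\mathbb{RP}^n$ the least possible $\ell$ is $n+1$ for two objectives and $\lceil(n+1)/2\rceil$ for three. Among subanalytic $C^1$ maps it is $\lceil2(n+1)/m\rceil$ whenever $m$ is a power of two. For cones with possibly empty interior, such as that of $L^2$, we obtain a bound in which the divisor is the category of the critical set.

The closest earlier arguments bound the category by a sum over critical levels or Morse sets; see Reeken [11], Rudyak and Schlenk [13] and Razvan [10]. Coverings by sets which factor through a prescribed class of spaces are due to Clapp and Puppe [2]. We replace the levels by the antichains of Mirsky's decomposition [9] of the critical set. These may be nonclosed, and even nonmeasurable. We show that they nevertheless behave like critical levels, and that each has a neighborhood factoring through a polyhedron of dimension at most $m-2$.

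Section 2 fixes the setting and gives some examples. Section 3 contains a Covering lemma and the result for general cones. The main theorem is proved in Section 4, and its sharpness is the subject of Section 5.

## 2. Preliminaries

Let $(X,d)$ be a complete metric space, $Y$ a Banach space and $f:X\to Y$ a continuous map. Let $P\subset Y$ be a closed convex cone, and write $y\le y'$ if $y'-y\in P$. Fix a nonempty closed convex set $P_0\subset P$ with $0\notin P_0$ and $P_0+P\subset P_0$. Then
$$sP_0+tP_0=(s+t)P_0\quad(s,t\ge0),\qquad tP_0+P\subset sP_0\quad(t\ge s>0).\tag{1}$$
The *standard cone* is $P=\mathbb R^m_+$, taken with $P_0=(1,\dots,1)+P$.

**Definition 2.1** ([3]). The *weak slope* $|d_{P_0}f|(x)$ is the supremum of the numbers $\sigma\ge0$ admitting $\delta>0$ and a continuous $\mathcal H:B_\delta(x)\times[0,\delta]\to X$ with
$$d(\mathcal H(\xi,t),\xi)\le t,\qquad f(\mathcal H(\xi,t))\in f(\xi)-\sigma tP_0-P.$$
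It is lower semicontinuous in $x$. Its zeros are the *critical points*, or *Pareto equilibria*.

**Definition 2.2.** A subset of $X$ is a *chain* if any two of its points $z,z'$ satisfy $f(z)\le f(z')$ or $f(z')\le f(z)$. Points $z_1,\dots,z_k$ form a *strict chain* if $f(z_{j+1})-f(z_j)\in\delta P_0$ for some $\delta>0$ and all $j<k$. For $K\subset X$, we denote by $\ell(K)$ and $\ell_s(K)$ the suprema of the cardinalities of the finite chains and of the strict chains in $K$.

By (1), the points of a strict chain have distinct values, and $\ell_s\le\ell$.

A set is *contractible in* $X$ if its inclusion is homotopic to a constant. For $C\subset X$, let $\operatorname{cat}_XC$ be the least number of open sets, contractible in $X$, which cover $C$. Put $\operatorname{cat}X=\operatorname{cat}_XX$, so that a point has category $1$.

Throughout, we are given an open set $A\subset Y$ and a closed set $F\subset Y$ with $A-P=A$ and $F-P=F$. We put $S=f^{-1}(F\setminus A)$ and assume:

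**(H1)** for every $y\in F$ there is $T_0\ge0$ with $y-T_0P_0\subset A$;

**(H2)** every sequence in $S$ along which $|d_{P_0}f|\to0$ has a cluster point.

These are a pointwise form of the reachability condition and the Palais-Smale condition of [3]. By (H2), the set $K$ of critical points in $S$ is compact.

Call an open set $U_0\subset X$ *negligible* if some deformation of $X$ keeps $f^{-1}(A)$ inside itself and carries $U_0$ into $f^{-1}(A)$. The relative category
$$\kappa=\operatorname{cat}_{(X,f^{-1}(A))}f^{-1}(F)$$
is the least $k$ such that $f^{-1}(F)$ is covered by a negligible set and $k$ open sets contractible in $X$.

**Remark 2.3.** Let $e\in\operatorname{int}P$ and $P_0=e+P$. Suppose that $f$ is *bounded below*, that is, $f(X)\subset b+P$ for some $b$. Suppose also that $f$ satisfies the *Palais-Smale condition*: every sequence in $X$ along which $|d_{P_0}f|\to0$ has a cluster point. Both conditions hold if $X$ is compact. Then we may take $F=Y$ and $A=b-\operatorname{int}P$. Since $f^{-1}(A)=\emptyset$, we get $\kappa=\operatorname{cat}X$, and $K$ is the whole critical set.

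**Example 2.4.** Let $X$ be a closed Riemannian manifold, $P$ the standard cone and $f$ of class $C^1$. Then $x$ is critical if and only if some convex combination $\sum\lambda_i\,df_i(x)$ vanishes. Indeed, in that case $\sum\lambda_if_i$ cannot decrease at a linear rate from $x$. Otherwise all the $df_i(x)$ are negative on some tangent vector, and a local flow provides $\mathcal H$.

**Example 2.5.** On the circle let $f=(\cos,-\cos)$. Every point is critical, $\ell(K)=2=\operatorname{cat}S^1$ and $\ell_s(K)=1$. So equal values must be allowed in a theorem valid for all maps.

**Example 2.6.** Let $Y=L^2(0,1)$, $P=\{y\ge0\}$ and $P_0=\{y\ge1\}$. Any compact metric space $X$ has a topological embedding $f$ into the hyperplane of functions with mean zero. Then $K=X$ and $\ell(K)=1$. With infinitely many objectives, therefore, the topology of $X$ alone forces no ranking.

## 3. The Covering Lemma

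We shall use the following part of [3, Theorem 3.1].

**Theorem 3.1.** *Let $\sigma:X\to[0,+\infty[$ be continuous, with $\sigma<|d_{P_0}f|$ at every noncritical point. There are a lower semicontinuous $T:X\to[0,+\infty]$, positive at every noncritical point, and a continuous map $\hat\eta:\{(x,t):0\le t<T(x)\}\to X$ such that*
$$d(\hat\eta(x,t),x)\le t,\qquad f(\hat\eta(x,t))\in f(x)-\Big(\inf_{0\le s\le t}\sigma(\hat\eta(x,s))\Big)tP_0-P.$$

Let $Z\supset K$ be the set of all critical points. Distances to the empty set are $+\infty$.

**Lemma 3.2.** *There are continuous functions $\sigma,\tau:X\to[0,1]$, each vanishing exactly on $Z$, and a continuous map $\Phi:X\times[0,1]\to X$ such that:*

(i) *$d(\Phi(x,t),x)\le t\tau(x)$ and $\tau(x)\le\frac12\operatorname{dist}(x,Z)$;*

(ii) *$f(\Phi(x,t))\in f(x)-\frac12t\sigma(x)\tau(x)P_0-P$;*

(iii) *every sequence in $S$ along which $\sigma\to0$ has a cluster point in $K$.*

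*Proof.* Put $\sigma_1=\min\{1,|d_{P_0}f|\}$. Let $\sigma_0=0$ outside $S$ and
$$\sigma_0(x)=\tfrac12\inf_{\xi\in S}\big(\sigma_1(\xi)+d(x,\xi)\big)\qquad(x\in S).$$
Then $\sigma_0$ is upper semicontinuous, $\sigma_1$ is lower semicontinuous and $0\le\sigma_0\le\sigma_1/2$. Michael's insertion theorem [8] gives a continuous $\sigma$ with $\sigma_0\le\sigma\le\sigma_1$, both inequalities being strict where $\sigma_0<\sigma_1$, that is, outside $Z$. Assertion (iii) follows from $\sigma\ge\sigma_0$ and (H2).

Apply Theorem 3.1 to $\sigma$. For $\xi\notin Z$ consider the following conditions on $a\in\,]0,1]$:
$$a<T(\xi),\qquad a\le\tfrac12\operatorname{dist}(\xi,Z),\qquad \sigma(\xi')\ge\tfrac12\sigma(\xi)\ \text{ whenever }d(\xi',\xi)\le a.$$
They persist when $a$ decreases, and near each point of $X\setminus Z$ they hold for a constant $a$. A partition of unity gives a continuous positive $\tau$ on $X\setminus Z$ such that they hold for $a=\tau(\xi)$. Set $\Phi(x,t)=\hat\eta(x,t\tau(x))$ outside $Z$, and $\tau(x)=0$, $\Phi(x,t)=x$ on $Z$. Then (i) and (ii) hold, and (i) gives continuity at the points of $Z$. □

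For $x\in X$ put $x_0=x$, $x_{n+1}=\Phi(x_n,1)$ and
$$\eta(x,n+t)=\Phi(x_n,t)\qquad(n\in\mathbb N,\ 0\le t\le1).$$
The map $\eta$ is continuous, and $f(\eta(x,t))\le f(x_n)$ for $t\ge n$. We call $\eta(x,\cdot)$ the *trajectory* of $x$, and say that $x$ is *trapped* if $x_n\in S$ for all $n$.

**Lemma 3.3.** (a) *If $x$ is trapped, then $(x_n)$ has a cluster point in $K$.*

(b) *For every $r>0$ there is $\delta(r)>0$ with the following property. If $x$ is trapped, $\operatorname{dist}(x,K)\le r/4$ and $\operatorname{dist}(\eta(x,t),K)\ge r$ for some $t$, then every cluster point $z$ of $(x_n)$ satisfies $f(x)-f(z)\in\delta(r)P_0$.*

*Proof.* Let $s_n=\frac12\sum_{j<n}\sigma(x_j)\tau(x_j)$. By (1) and Lemma 3.2,
$$f(x_n)\in f(x)-s_nP_0-P.\tag{2}$$

(a) Since $f(x_n)\notin A$, (H1) and (2) show that $(s_n)$ is bounded. If $\inf\sigma(x_n)>0$, then $\sum\tau(x_n)<\infty$, so $(x_n)$ converges to a point where $\tau=0$ and $\sigma>0$. This is impossible, and Lemma 3.2(iii) applies.

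(b) By Lemma 3.2(iii), $\sigma$ has a lower bound $\gamma>0$ on $\{\xi\in S:\operatorname{dist}(\xi,K)\ge r/4\}$. Put $d_j=\operatorname{dist}(x_j,K)$ and $n=\lfloor t\rfloor$. Since $\tau(x_j)\le d_j/2$, we have $d_n\ge2r/3$. If $i<n$ is the last index with $d_i\le r/4$, then $d_{i+1}\le3r/8$. Hence
$$\sum_{i<j<n}\tau(x_j)\ge\frac{2r}3-\frac{3r}8>\frac r4,$$
and $\sigma(x_j)\ge\gamma$ for these $j$. Thus $s_n\ge\delta(r):=\gamma r/8$. We conclude by (1), (2) and the closedness of $P_0$. □

**Definition 3.4.** For an arbitrary subset $L\subset K$, let $W(L)$ be the set of trapped points $x$ such that $(x_n)$ has a cluster point in $L$. We say that $L$ is *stable in* an open set $N\subset X$ if every $z\in L$ has an open neighborhood $V$ such that the trajectories of all points of $V\cap W(L)$ stay in $N$.

Nothing is required of the other trajectories starting in $V$.

**Theorem 3.5. (Covering lemma)** *Suppose that $K=L_1\cup\dots\cup L_k$ and that $L_j$ is stable in $N_j$. Then $f^{-1}(F)$ is covered by open sets $U_0,\dots,U_k$ such that $U_0$ is negligible and, for $j\ge1$, the inclusion $U_j\to X$ is homotopic to a map into $N_j$. In particular, $\kappa\le\sum_j\operatorname{cat}_XN_j$.*

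*Proof.* Fix $j\ge1$. For $x\in W(L_j)$ choose a cluster point $z\in L_j$ of $(x_n)$, a neighborhood $V$ of $z$ as in Definition 3.4, and an integer $n(x)$ with $x_{n(x)}\in V$. The set $V_x=\{\xi:\eta(\xi,n(x))\in V\}$ is an open neighborhood of $x$. If $\xi\in V_x\cap W(L_j)$, then $\eta(\xi,n(x))\in V\cap W(L_j)$, so
$$\eta(\xi,t)\in N_j\qquad\text{for all }t\ge n(x).$$
Take a partition of unity $(\alpha_x)$ on $G=\bigcup V_x$ subordinate to $(V_x)$, and put $\theta=\sum n(x)\alpha_x$. Each $\xi\in G$ lies in some $V_x$ with $n(x)\le\theta(\xi)$. Therefore the open set
$$U_j=\{\xi\in G:\eta(\xi,\theta(\xi))\in N_j\}$$
contains $W(L_j)$, and $\eta(\xi,t\theta(\xi))$ is the required homotopy.

By Lemma 3.3(a), the closed set $C=f^{-1}(F)\setminus\bigcup_{j\ge1}U_j$ contains no trapped point. For $x\in C$ choose $n(x)$ with $f(x_{n(x)})\in A$, and now let $V_x=\{\xi:f(\eta(\xi,n(x)))\in A\}$. Use a partition of unity on $X$ subordinate to these sets and to $X\setminus C$, the last being assigned the time $0$. We obtain a continuous $\theta:X\to[0,+\infty[$ such that $U_0=\{\xi:f(\eta(\xi,\theta(\xi)))\in A\}$ contains $C$. The deformation $\eta(\xi,t\theta(\xi))$ shows that $U_0$ is negligible.

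The inequality follows by pulling back to $U_j$ a covering of $N_j$ by open sets contractible in $X$. □

The first consequence needs no further hypothesis on $Y$ or $P$.

**Theorem 3.6.** *If $K=\emptyset$, then $\kappa=0$. Otherwise $\kappa\le\ell_s(K)\cdot\operatorname{cat}_XK$.*

*Proof.* The first assertion is the case $k=0$ of Theorem 3.5. For the second, we may assume that $k=\ell_s(K)$ and $\operatorname{cat}_XK$ are finite. Choose an open $N\supset K$ with $\operatorname{cat}_XN=\operatorname{cat}_XK$, and $r>0$ with $\operatorname{dist}(K,X\setminus N)\ge r$. Given $\varepsilon>0$, write $z'\prec z$, for $z,z'\in K$, if
$$\operatorname{dist}\big(f(z)-f(z'),\delta(r)P_0\big)<\varepsilon.$$
For small $\varepsilon$ there is no sequence $z_1\prec\dots\prec z_{k+1}$, even with repetitions: otherwise compactness would give a strict chain of $k+1$ points. Fix such an $\varepsilon$. Let $h(z)$ be the greatest length of a $\prec$-sequence ending at $z$, and put $L_j=\{h=j\}$ for $1\le j\le k$. Note that $z'\prec z$ implies $h(z')<h(z)$.

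Let $z\in L_j$, and let $x\in W(L_j)$ satisfy $d(x,z)<r/4$ and $\|f(x)-f(z)\|<\varepsilon$. If the trajectory of $x$ left $N$, Lemma 3.3(b) would give $z'\in L_j$ with $z'\prec z$, which is impossible. So each $L_j$ is stable in $N$, and Theorem 3.5 applies. □

In Example 2.6 equality holds, so the factor $\operatorname{cat}_XK$ cannot be dropped.

## 4. Chains of Critical Points

From now on $Y=\mathbb R^m$ with $m\ge2$, $e\in\operatorname{int}P$ and $P_0=e+P$. Write $y\ll y'$ if $y'-y\in\operatorname{int}P$. This relation is transitive, and it is irreflexive because $0\notin P_0$.

Let $p:X\to\mathbb R^{m-1}$ be the composition of $f$ with a linear map whose kernel is $\mathbb Re$. Then
$$p(z)=p(z')\ \Longrightarrow\ f(z)\ll f(z'),\ \ f(z')\ll f(z)\ \text{ or }\ f(z)=f(z').\tag{3}$$
In particular, if $\ell(K)<\infty$, then $p|_K$ has finite fibers.

**Lemma 4.1.** *Suppose that $\ell(K)<\infty$, and let $L\subset K$ contain no points $z,z'$ with $f(z')\ll f(z)$. Then $L$ is stable in every open set $N\supset L$.*

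*Proof.* Otherwise there are $z\in L$ and points $x^i\in W(L)$, converging to $z$, whose trajectories leave $N$. Let $z^i\in L$ be a cluster point of $(x^i_n)_n$, and put
$$\varepsilon_i=\sup_{t\ge0}\operatorname{dist}(\eta(x^i,t),K).$$
Suppose that $\varepsilon_i>r>0$ for infinitely many $i$. For large such $i$, Lemma 3.3(b) gives
$$f(z)-f(z^i)\in f(z)-f(x^i)+\delta(r)e+P\subset\operatorname{int}P,$$
contrary to the hypothesis on $L$. Hence $\varepsilon_i\to0$.

Choose $\rho>0$ with $B_\rho(z)\subset N$, and let $\nu=\ell(K)+1$. For large $i$ there are times $t_{i1},\dots,t_{i\nu}$ with $d(\eta(x^i,t_{ij}),z)=j\rho/\nu$. Replacing these times by their integer parts moves each point by at most $\varepsilon_i/2$, and makes the values pairwise comparable. Since $\varepsilon_i\to0$ and $K$ is compact, along a subsequence the points converge to $\nu$ points of $K$ at distinct distances from $z$. As $P$ is closed, these form a chain, a contradiction. □

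The next lemma saves one dimension, and this is what yields the full count for two objectives.

**Lemma 4.2.** *Let $X$ be an ANR, and let $p|_K$ have finite fibers. Let $L\subset K$ be such that the points of $\mathbb R^{m-1}$ with at most one preimage in $L$ are dense. Then $L$ has an open neighborhood $N$ whose inclusion in $X$ factors, up to homotopy, through a compact polyhedron of dimension at most $m-2$.*

*Proof.* Put $n=m-1$. Embed $X$ isometrically as a closed subset of a Banach space, and let $R:O\to X$ be a retraction of an open neighborhood. Choose $\varepsilon>0$ such that $O$ contains all balls of radius $2\varepsilon$ centered in $K$.

*Step 1: a polyhedral model.* For $y\in p(K)$ choose disjoint open balls, of radius at most $\varepsilon$, centered at the points of $K\cap p^{-1}(y)$. By compactness they cover $K\cap p^{-1}(V_y)$ for some open neighborhood $V_y$ of $y$. Take a locally finite triangulation $\mathcal T$ of $\mathbb R^n$ so fine that each closed vertex star $\operatorname{St}v$ which meets $p(K)$ lies in some $V_y$. For these finitely many $v$, let $\mathcal B_v$ be the corresponding family of balls. For the others let $\mathcal B_v=\emptyset$.

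The closed sets $p^{-1}(\operatorname{St}v)\setminus\bigcup\mathcal B_v$ form a locally finite family and miss $K$. So the complement $G$ of their union in $X$ is an open neighborhood of $K$. Let $\beta_v$ denote the barycentric coordinates of $\mathcal T$. If $x\in G$ and $p(x)\in\operatorname{St}v$, exactly one ball $B(v,x)\in\mathcal B_v$ contains $x$. Let $Q$ be the finite simplicial complex whose simplices are the sets
$$\{(v,B(v,x)):\beta_v(p(x))>0\},\qquad x\in G,$$
and their faces. The formula
$$\varphi(x)=\sum_v\beta_v(p(x))\,(v,B(v,x))$$
defines a continuous map $G\to Q$, because $B(v,\cdot)$ is locally constant on $G\cap p^{-1}(\operatorname{St}v)$. The simplicial map $\pi:Q\to\mathcal T$, $\pi(v,B)=v$, is injective on every simplex, and $\pi\varphi=p$. In particular $\dim Q\le n$.

Send each vertex $(v,B)$ to the center of $B$, and extend affinely to a map $\psi$ on $Q$. A point $x\in G$ and the centers of all the balls $B(v,x)$ lie in a single ball of radius $2\varepsilon$ centered in $K$. Hence $\psi(Q)\subset O$, and the segment from $x$ to $\psi\varphi(x)$ lies in $O$. Thus $R\psi\varphi$ is homotopic to the inclusion $G\to X$.

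*Step 2: removing the top dimension.* In the interior of each $n$-simplex $\Delta$ of $\mathcal T$ choose a point $y_\Delta$ with at most one preimage in $L$. Each $n$-simplex of $Q$ lying over $\Delta$ has exactly one point over $y_\Delta$, and it is interior. Since $\pi\varphi=p$, at most one of these points belongs to $\varphi(L)$. Let $D$ be the finite set of those which do not, as $\Delta$ varies. Then $N=G\setminus\varphi^{-1}(D)$ is an open neighborhood of $L$.

Radial projection from the points of $D$ deforms $Q\setminus D$ onto a subcomplex $Q'$ with at most one $n$-simplex over each $\Delta$. Suppose that $Q'$ has some $n$-simplices. Their images form a finite nonempty family of $n$-simplices of $\mathcal T$, so some $(n-1)$-face belongs to exactly one member. The corresponding face in $Q'$ belongs to exactly one $n$-simplex, which can be collapsed through it. Repeating this, we deform $Q'$ into the $(n-1)$-skeleton of $Q$. So $\varphi|_N$ is homotopic to a map into that skeleton, and Step 1 concludes the proof. □

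We can now prove the main result. By $0$-connected we mean path connected.

**Theorem 4.3.** *Let $X$ be a complete metric ANR and $f:X\to\mathbb R^m$ a continuous map, with $m\ge2$, $e\in\operatorname{int}P$ and $P_0=e+P$. Assume (H1) and (H2).*

(a) *If $k=\ell(K)$ is finite, then $f^{-1}(F)$ is covered by a negligible set and $k$ open sets whose inclusions factor, up to homotopy, through compact polyhedra of dimension at most $m-2$.*

(b) *If $X$ is $(c-1)$-connected, $c\ge1$, then*
$$\kappa\le\Big(\Big\lfloor\frac{m-2}{c}\Big\rfloor+1\Big)\,\ell(K).$$

*Proof.* (a) The fibers of $f|_K$ are finite; order each of them linearly, in any way. For $z,z'\in K$ write $z'\sqsubset z$ if $f(z')\ll f(z)$, or if $f(z')=f(z)$ and $z'$ precedes $z$. This is a strict partial order, and its totally ordered subsets are chains. Following Mirsky [9], let $L_j$ be the set of points $z$ such that the longest $\sqsubset$-increasing sequence ending at $z$ has $j$ terms.

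Then $K=L_1\cup\dots\cup L_k$, and no two points of the same $L_j$ are related by $\sqsubset$. By (3), $p$ is injective on $L_j$. Lemma 4.2 provides a neighborhood $N_j$ of $L_j$, and $L_j$ is stable in $N_j$ by Lemma 4.1. The Covering lemma gives the assertion.

(b) We may assume $\ell(K)<\infty$. Let $Q$ be a compact polyhedron of dimension at most $m-2$. Sort the vertices of its barycentric subdivision into $\lfloor(m-2)/c\rfloor+1$ groups, placing the barycenter of a simplex $\Delta$ in group $\lfloor\dim\Delta/c\rfloor$. Each group spans a full subcomplex of dimension at most $c-1$. The open stars of these subcomplexes cover $Q$ and deformation retract onto them. Any map $Q\to X$ is therefore null-homotopic on each star. Pulling the stars back to the sets in (a) gives the inequality. □

**Corollary 4.4.** *Let $X$ be a complete connected metric ANR, and let $\mathbb R^m$ be ordered as in Theorem 4.3. Let $f:X\to\mathbb R^m$ be continuous, bounded below and satisfy the Palais-Smale condition. Then its critical set $K$ satisfies:*

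(a) *$\ell(K)\ge\operatorname{cat}X/(m-1)$;*

(b) *$\ell(K)\ge\operatorname{cat}X/\lfloor m/2\rfloor$ if $X$ is simply connected;*

(c) *$\ell(K)\ge\operatorname{cat}X$ if $X$ is $(m-2)$-connected, and in particular if $m=2$;*

(d) *$\ell(K)\ge k+1$ if some product of $k$ cohomology classes of $X$, each of degree at least $m-1$, is nonzero.*

*Proof.* Use Remark 2.3. The first three assertions are cases of Theorem 4.3(b). Classes of degree at least $m-1$ vanish on each set of Theorem 4.3(a). So if $\ell(K)\le k$, any product of $k$ of them is zero. □

For generic smooth maps the ties of Example 2.5 are not needed.

**Corollary 4.5.** *Let $X$ be a closed connected smooth manifold and $P$ the standard cone. For $f$ in a residual subset of $C^\infty(X,\mathbb R^m)$, Corollary 4.4 holds with $\ell(K)$ replaced by the supremum $k$ of the lengths of chains in $K$ with pairwise distinct values.*

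*Proof.* Let $n=\dim X$. At points of $K$ the rank of $df$ is less than $m$. This condition defines a finite union of submanifolds of codimension at least $n-m+1$ in the space of $1$-jets. By multijet transversality [5], for generic $f$ the $\nu$-tuples of distinct points of $K$ with a common value lie in finitely many manifolds of dimension at most
$$\nu n-\nu(n-m+1)-(\nu-1)m=m-\nu.$$
So the fibers of $f|_K$ have at most $m$ points, and $p$ maps the union of the fibers with at least two points to a null set of $\mathbb R^{m-1}$.

If $k<\infty$, then $\ell(K)\le mk$. Split $f(K)$ into $k$ antichains by Mirsky's construction, and let $L_j$ be their preimages in $K$. By (3), almost every point has at most one $p$-preimage in $L_j$. Lemmas 4.1 and 4.2 apply, and we conclude as before. □

## 5. Sharpness of the Estimates

In this section $P$ is the standard cone, $e=(1,\dots,1)$ and $q=\lfloor m/2\rfloor$. The space $X$ is compact, and $K$ is the whole critical set. All the examples come from one construction.

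**Lemma 5.1.** *Let $t_1,\dots,t_k:X\to[0,1]$ be continuous with sum $1$. Let $b_j:\{t_j>0\}\to\mathbb R^{m-1}$ be continuous, and injective on $\{t_j=1\}$. Suppose that there are a constant $C>0$ and a continuous map $\psi:X\times[0,+\infty[\to X$ such that $d(\psi(x,s),x)\le Cs$ and*
$$t_j(\psi(x,s))=\frac{t_j(x)\exp(-js)}{\sum_it_i(x)\exp(-is)},\qquad b_j(\psi(x,s))=b_j(x)\ \text{ if }t_j(x)>0.$$
*Then some continuous $f:X\to\mathbb R^m$ has $\ell(K)\le k$.*

*Proof.* Identify $\mathbb R^{m-1}$ with the hyperplane $\{\sum y_i=0\}$. Let $\zeta$ be a piecewise polynomial $C^1$ function, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put
$$g=\sum_jjt_j,\qquad h=\sum_j\zeta(t_j)b_j,\qquad f=ge+\varepsilon h.$$
Along $\psi$ we have $t_j'=(g-j)t_j$ and $g'=-v$, where $v=\sum_jt_j(j-g)^2$ vanishes only if some $t_j=1$. The derivative $h'$ is bounded. It vanishes unless some $t_j\in[\frac13,\frac23]$, and there $v$ is bounded away from zero. So, for small $\varepsilon>0$, every component of $f$ has derivative at most $-v/2$.

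The map $\mathcal H(\xi,t)=\psi(\xi,t/C)$ now shows that $K\subset\bigcup_j\{t_j=1\}$. On $\{t_j=1\}$ we have $f=je+\varepsilon b_j$, and distinct points have incomparable values. A chain therefore meets each of these $k$ sets at most once. □

**Theorem 5.2.** *Let $k\ge2$.*

(a) *For every $m\ge2$ there are a compact simply connected metric ANR $X$ and a continuous $f:X\to\mathbb R^m$ with $\ell(K)=k$ and $\operatorname{cat}X=\lfloor m/2\rfloor k$.*

(b) *If $m=2$ or $m$ is odd, there are a compact connected metric ANR $X$ and a continuous $f:X\to\mathbb R^m$ with $\ell(K)=k$ and $\operatorname{cat}X=(m-1)k$.*

*Proof.* Let $G$ be a closed subgroup of $S^1$ acting freely and unitarily on $S^{2q-1}\subset\mathbb C^q$. Suppose we have a closed connected oriented smooth manifold $B$, of the same dimension as $S^{2q-1}/G$, a topological embedding $B\subset\mathbb R^{m-1}$, and a smooth map $B\to S^{2q-1}/G$ of degree $D$. The induced principal $G$-bundle $E\to B$ has an equivariant map to $S^{2q-1}$ of degree $D$. Let
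$$J=E*\dots*E\quad(k\text{ factors}),\qquad X=J/G.$$
The join $J$ is an oriented pseudomanifold, with an equivariant map $J\to S^{2qk-1}$ of degree $D^k$. The projection $J\to X$ is locally trivial, so $X$ is a compact connected ANR.

Embed $E$ equivariantly in the unit sphere of an orthogonal representation $V$. Realize $J$ as the set of $(t_1v_1,\dots,t_kv_k)\in V^k$ with $v_j\in E$, $t_j\ge0$, $\sum t_j=1$, and give $X$ the quotient metric. Let $b_j$ be the image of $v_j$ in $B\subset\mathbb R^{m-1}$, and let $\psi$ change only the $t_j$. Lemma 5.1 gives a map $f$ with $\ell(K)\le k$. By Corollary 4.4, it remains to choose $G$ and $B$ so that $\operatorname{cat}X$ is at least the stated number.

(a) Let $G=S^1$ act by scalars, and let $B$ be the torus $T^{2q-2}$, which embeds in $\mathbb R^{2q-1}\subset\mathbb R^{m-1}$. Its standard symplectic class is induced by a map $B\to\mathbb{CP}^{q-1}$ of degree $(q-1)!$. The join $J$ is simply connected, hence so is $X$.

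Since $\dim X=2qk-2$, the Gysin homomorphism $H^{2qk-1}(J;\mathbb Q)\to H^{2qk-2}(X;\mathbb Q)$ is injective. By naturality it sends the pullback of the fundamental class of $S^{2qk-1}$, which is nonzero, to $\pm u^{qk-1}$, where $u$ is the Euler class of $J\to X$. Thus $u^{qk-1}\ne0$, and $\operatorname{cat}X\ge qk$.

(b) The case $m=2$ is contained in (a), so let $m=2q+1$. We first arrange that $G=\mathbb Z_r$ with $r$ prime, and $D=1$. For $q=1$ take $r=2$ and $B=S^1/G$.

For $q\ge2$ we use a codimension one embedding of a punctured lens space, as in Ruberman [12], and recall the construction. Choose a prime $r\equiv1\pmod q$ and a residue $a$ of order $q$ modulo $r$. Let $G$ act with weights $1,a,\dots,a^{q-1}$, and put $\Lambda=S^{2q-1}/G$. The cyclic permutation of coordinates induces an orientation preserving diffeomorphism of $\Lambda$. After an isotopy it is the identity on a ball, so it restricts to the punctured manifold $\Lambda_0$. The nonzero reduced homology groups of $\Lambda_0$ are $H_{2i-1}=\mathbb Z_r$, $1\le i<q$, and on them the diffeomorphism acts by $a^{\pm i}\ne1$.

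By the Wang sequence and van Kampen's theorem, the open book with page $\Lambda_0$ and this monodromy is a simply connected homology $2q$-sphere. It is homeomorphic to $S^{2q}$ by the theorems of Smale and Freedman. It contains $\Lambda_0\times[0,1]$, whose boundary $B=\Lambda\#(-\Lambda)$ therefore embeds in $\mathbb R^{2q}$. Collapsing one summand gives a map $B\to\Lambda$ of degree one.

Put $n=2qk-1$. The map $X\to S^n/G$ has degree one, so the classifying map $X\to BG$ of the covering $J\to X$ is nonzero on $H^n(\,\cdot\,;\mathbb Z_r)$. If $\operatorname{cat}X\le n$, the covering is trivial over $n$ open sets which cover $X$. A partition of unity then gives an equivariant map from $J$ to the join of $n$ copies of $G$ (see Schwarz [14]). So the classifying map factors through a polyhedron of dimension $n-1$, a contradiction. Hence $\operatorname{cat}X\ge2qk=(m-1)k$. □

A loss proportional to $m$ is not peculiar to these spaces. By the next proposition it occurs on every compact polyhedron with $\operatorname{cat}X=\dim X+1$, for example on tori.

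**Proposition 5.3.** *Every compact polyhedron of dimension $n$, with a suitable compatible metric, carries a continuous map into $\mathbb R^m$ with $\ell(K)\le\lceil(n+1)/q\rceil$.*

*Proof.* Realize the barycentric subdivision in a standard simplex. Let the $j$-th group of vertices consist of the barycenters of the simplices $\Delta$ with $(j-1)q\le\dim\Delta<jq$, and let $t_j$ be the sum of their coordinates. The group spans a complex of dimension at most $q-1$, which embeds in $\mathbb R^{2q-1}$. Let $b_j$ be the barycentric projection onto this complex followed by the embedding, and let $\psi$ rescale the groups of coordinates. Then apply Lemma 5.1. □

Finally we consider the classical setting of Ljusternik and Schnirelman, even functions on spheres. We regard $\mathbb{RP}^n$ as a compact algebraic submanifold of a Euclidean space.

**Theorem 5.4.** (a) *For $m=2,3$, the least value of $\ell(K)$ among continuous maps $\mathbb{RP}^n\to\mathbb R^m$ is $\lceil(n+1)/(m-1)\rceil$.*

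(b) *If $m\ge2$ is a power of two, the least value of $\ell(K)$ among subanalytic $C^1$ maps $\mathbb{RP}^n\to\mathbb R^m$ is $\lceil2(n+1)/m\rceil$.*

*Proof.* Split $\mathbb R^{n+1}=V_1\oplus\dots\oplus V_k$ orthogonally, so that each projective space $\mathbb P(V_j)$ embeds in $\mathbb R^{m-1}$. Let $t_j=|x_j|^2/|x|^2$, let $b_j$ be the image of $[x_j]$, and let $\psi$ multiply $x_j$ by $\exp(-js/2)$. Lemma 5.1 gives $\ell(K)\le k$. In (a) we may take $\dim V_j\le m-1$. In (b) we may take $\dim V_j\le q$, with embeddings obtained by generic linear projection, and then $f$ is semialgebraic and $C^1$. This proves the upper bounds.

As $\operatorname{cat}\mathbb{RP}^n=n+1$, Corollary 4.4 gives the lower bound in (a), and in (b) for $m=2$. So let $m=2q\ge4$, let $f$ be subanalytic and $C^1$, and suppose that $k=\ell(K)<\infty$. Form the sets $L_j$ of Theorem 4.3, ordering the fibers of $f|_K$ lexicographically. By Example 2.4, $K$ and the $L_j$ are definable in the o-minimal structure of globally subanalytic sets. Hence $\mathbb{RP}^n$ has a triangulation in which each $L_j$ is a union of open simplices [4].

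The barycenters of these simplices span a compact subcomplex $B_j\subset L_j$ of the barycentric subdivision. Its open star $N_j$ contains $L_j$ and deformation retracts onto $B_j$. Since $p$ is injective on $L_j$, it embeds $B_j$ in $\mathbb R^{2q-1}$.

We now use a theorem of Thom [16]: if a compact polyhedron $B$ embeds in $\mathbb R^\nu$, the conjugate Steenrod square $\chi(Sq^i)$ vanishes on $H^1(B;\mathbb Z_2)$ whenever $i\ge1$ and $2i+1\ge\nu$. For a class $w$ of degree one, $\chi(Sq)w=w+w^2+w^4+\cdots$, so $\chi(Sq^{q-1})w=w^q$. Thus, if $w$ generates $H^1(\mathbb{RP}^n;\mathbb Z_2)$, the class $w^q$ vanishes on each $N_j$.

By Lemma 4.1 and the Covering lemma, $\mathbb{RP}^n$ is covered by $k$ open sets on which $w^q$ vanishes. Therefore $w^{qk}=0$, that is, $qk\ge n+1$. □

Two points remain open. For even $m\ge4$, repeating one component in the examples of Theorem 5.2(b) shows that the best divisor in Corollary 4.4(a) lies between $m-2$ and $m-1$, and we have not determined it. We also do not know whether the lower bound in Theorem 5.4(b) holds for all continuous maps when $m\ge4$.
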